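\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An elementary proof of the storage capacity of symmetric binary perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aubin, Perkins and Zdeborov\'a showed, under a numerical hypothesis, that the annealed bound gives the storage capacity of two binary perceptrons with Gaussian patterns: the rectangle perceptron for every threshold $K>0$, and the $u$-function perceptron for $K<K^*\simeq0.817$. We give a short proof of both statements that needs neither their hypothesis nor Laplace's method. Chernoff's bound reduces the problem to one inequality for two correlated Gaussians. We prove this inequality by convexity and a few numerical comparisons, which use the normal distribution at six points and replace an earlier computer-assisted argument for the rectangle. In the same ranges of $K$, and for every system size, solutions exist at density $\alpha$ below the annealed capacity $\alpha_a$ with probability at least $(\alpha_a-\alpha)/(\alpha_a+\alpha)$.
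\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the number of random patterns that a perceptron with binary weights can store, a question going back to Gardner and Derrida~\cite{GD} and to Krauth and M\'ezard~\cite{KM}. Let $\mathbf X$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, let $\alpha=M/N$, and fix $K>0$. Aubin, Perkins and Zdeborov\'a~\cite{APZ} introduced two symmetric constraint satisfaction problems for a vector $\mathbf w\in\{\pm1\}^N$:
\begin{itemize}
\item in the rectangle binary perceptron (RBP), $\mathbf w$ is a solution if $|(\mathbf{Xw})_j|\le K$ for all $j$;
\item in the $u$-function binary perceptron (UBP), $\mathbf w$ is a solution if $|(\mathbf{Xw})_j|\ge K$ for all $j$.
\end{itemize}
A fixed vector meets one constraint with probability $p=p_r=\bbP[|Z|\le K]$ in the RBP and $p=p_u=1-p_r$ in the UBP, where $Z\sim\mathcal N(0,1)$. The main theorem of~\cite{APZ} says that the storage capacity equals the annealed value
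\begin{equation}
\alpha_a=-\frac{\log2}{\log p}
\end{equation}
for the RBP with any $K$, and for the UBP with $K<K^*$. Here $K^*\simeq0.817$ solves
\begin{equation}\label{Kstar}
\pi p_u^2e^{K^2}\log p_u=-2K^2\log2 .
\end{equation}

That proof estimates a second moment by Laplace's method, following Achlioptas and Moore~\cite{AM}. It needs the exponent to be largest at zero overlap. For this it uses a second derivative inequality, stated without details, and a numerical hypothesis on the number of critical points. For the RBP, Abbe, Li and Sly later located the maximum without the hypothesis, by a partly computer-assisted argument (Lemma~3.4 and Section~4.7 of~\cite{ALS}). This is the work closest to ours. We know of no earlier unconditional proof for the UBP. The sharpness of the RBP threshold and its critical window are studied in~\cite{PX,ALS,Alt,SS} and are not considered here.

We keep the first and second moment method of~\cite{APZ} and simplify the analysis. In Section~\ref{sec:proof}, Chernoff's bound replaces Laplace's method, so that a single non-strict inequality suffices and no asymptotic estimate is needed. In Section~\ref{sec:stab}, convexity reduces the second derivative inequality for all rectangles to one tangent line. At that point the conditional theorem of~\cite{APZ} is already proved. The rest of Section~\ref{sec:pair} removes the hypothesis for both models. This matters because the hypothesis, in the generality in which it was stated, fails at some densities above $\alpha_a$ (see the Appendix).

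Two of the ideas have precedents. Second moments are bounded by integrating a tail estimate for the overlap in the work of Perry, Wein and Bandeira~\cite{PWB}. Measuring Gaussian correlation by an angle, as in Section~\ref{sec:large}, is in the spirit of Kindler and O'Donnell~\cite{KO}.

\section{Proof of the annealed capacity}\label{sec:proof}

In either model, let $\cZ=\cZ(N,M)$ be the number of solutions. We use the definition of~\cite{APZ}.

\begin{definition}
The storage capacity is $\alpha_c=\inf\{\alpha:\lim_{N\to\infty}\bbP[\cZ(N,\lfloor\alpha N\rfloor)\ge1]=0\}$.
\end{definition}

\begin{theorem}\label{main}
Consider the RBP with $K>0$ or the UBP with $0<K\le K^*$. Then $\alpha_c=\alpha_a$. Moreover, for all $N$ and $M$ with $\alpha=M/N<\alpha_a$,
\begin{equation}\label{lower}
\bbP[\cZ\ge1]\ge\frac{\alpha_a-\alpha}{\alpha_a+\alpha}.
\end{equation}
\end{theorem}

Let $q(\rho)$ be the probability that two standard Gaussians with correlation $\rho$ both meet the constraint. It is even in $\rho$, with $q(0)=p^2$ and $q(1)=p$. Put
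\[
\lambda=\frac1{\alpha_a}=\log_2\frac1p,\qquad
I(\rho)=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)=\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)} .
\]
The following pair inequality is proved in Section~\ref{sec:pair}.

\begin{prop}\label{pair}
For the models and thresholds of Theorem~\ref{main}, $q(\rho)\le p^2e^{\lambda I(\rho)}$ for all $\rho\in[-1,1]$.
\end{prop}

\subsection{First moment upper bound}

We have $\bbP[\cZ\ge1]\le\E\cZ=2^Np^M=2^{N-M/\alpha_a}$. This tends to zero if $M=\lfloor\alpha N\rfloor$ and $\alpha>\alpha_a$, so $\alpha_c\le\alpha_a$.

\subsection{Second moment lower bound}

Let $\theta=\lambda M/N<1$. The overlap $\rho_N=\mathbf w\cdot\mathbf w'/N$ of two independent uniform vectors is an average of $N$ independent signs. Chernoff's bound gives $\bbP[|\rho_N|\ge\rho]\le2e^{-NI(\rho)}$ for $\rho\in[0,1]$, so $\bbP[NI(\rho_N)\ge y]\le2e^{-y}$ for $y\ge0$. By Proposition~\ref{pair},
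\[
\frac{\E[\cZ^2]}{(\E\cZ)^2}=\E\Big[\Big(\frac{q(\rho_N)}{p^2}\Big)^M\Big]\le\E\,e^{\theta NI(\rho_N)}
\le1+\int_0^\infty\theta e^{\theta y}\,2e^{-y}\,dy=\frac{1+\theta}{1-\theta}.
\]
The Cauchy--Schwarz inequality $\bbP[\cZ\ge1]\ge(\E\cZ)^2/\E[\cZ^2]$ now gives eq.~\eqref{lower}. Hence $\alpha_c\ge\alpha_a$, which proves Theorem~\ref{main}.\hfill$\square$

\section{Proof of the pair inequality}\label{sec:pair}

It is enough to take $0<\rho<1$. We abbreviate
\[
s=\rho^2,\qquad\sigma=\sqrt{1-\rho^2},\qquad\tau=I'(\rho)=\operatorname{artanh}\rho,
\]
\[
a=K^2,\qquad m=K\frac{dp_r}{dK}=\sqrt{\frac2\pi}\,Ke^{-a/2},\qquad\mu=\frac mp,\qquad W=\frac{\lambda}{\mu^2}.
\]
The bivariate normal density satisfies Plackett's identity $\partial_\rho\phi_\rho=\partial_x\partial_y\phi_\rho$~\cite{Pl}. Integrate it over $[-K,K]^2$, and note that the functions $q$ of the two models differ by a constant. In both models this gives
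\begin{equation}\label{qprime}
q'(\rho)=\frac{e^{-a/(1+\rho)}-e^{-a/(1-\rho)}}{\pi\sigma}=m^2\rho f(s),\qquad
f(s)=\frac1{2\rho\sigma}\int_{-\rho/(1-\rho)}^{\rho/(1+\rho)}e^{av}\,dv .
\end{equation}
Mehler's formula states that $q(\rho)=\sum_nc_n^2\rho^n$, where $c_n$ are the coefficients of the indicator of the constraint in the orthonormal Hermite basis. The odd ones vanish. Thus $f$ is a power series in $s$ with nonnegative coefficients, and $f(0)=1$.

Table~\ref{tab} lists the values of the normal distribution that we need. All other decimals below are obtained by evaluating elementary functions.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c||c|c|}
\hline
&\multicolumn{5}{c||}{RBP}&\multicolumn{2}{c|}{UBP}\\ \hline
$K$&0.55&0.82&1&1.36&1.8&0.815&0.82\\ \hline
$p$&0.417681&0.587784&0.682689&0.826170&0.928139&0.415072&0.412216\\
$\lambda$&1.2595&&0.5507&0.2755&&1.2686&1.2785\\
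$\mu$&0.9032&0.7953&0.7089&0.5209&&1.1239&1.1340\\
$W$&&&1.0959&1.0152&&1.0042&0.9942\\ \hline
\end{tabular}
\caption{Rounded values used in the proof. The last three rows are computed from $K$ and $p$.}
\label{tab}
\end{table}

\subsection{Stability at zero overlap}\label{sec:stab}

To order $\rho^2$, Proposition~\ref{pair} says that $W\ge1$, and eq.~\eqref{Kstar} says that $W=1$ for the UBP. The quantity $\omega=p_rp_u/m^2$ is common to the two models, and in both
\begin{equation}\label{omega}
W=\omega\,\frac{\lambda}{2^\lambda-1}.
\end{equation}

\begin{lemma}\label{stab}
\begin{enumerate}
\item For the RBP, $\mu<1$ is decreasing in $K$, and $\lambda$ and $W$ are log-convex in $a$. Moreover $W>1$ for all $K$, and $W$ is decreasing for $K\le1$.
\item The function $K^{0.96}\omega$ is decreasing on $(0,0.82]$. For the UBP, $W$ is decreasing on this interval and equals $1$ at $K^*\in(0.815,0.82)$.
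\end{enumerate}
\end{lemma}

\begin{proof}
Sums, integrals and products of log-convex functions are log-convex. For the RBP,
\[
\frac1\mu=\int_0^1e^{a(1-v^2)/2}\,dv,\qquad
1-p=\int_0^\infty\frac{e^{-(a+v)/2}}{\sqrt{2\pi(a+v)}}\,dv,\qquad
\lambda\log2=\sum_{k\ge1}\frac{(1-p)^k}k .
\]
This proves the first sentence of part 1. Differentiation gives
\begin{equation}\label{der}
\frac{d\lambda}{da}=-\frac{\mu}{2a\log2},\qquad
\frac{dW}{da}=\frac Wa\Big(a+\mu-1-\frac{\mu}{2\lambda\log2}\Big).
\end{equation}
At $K=1$ we get $dW/da\simeq-0.2407$, so the convex function $W$ decreases for $K\le1$. At $K=1.36$ we get $dW/da\simeq0.0036>0$. The tangent line there shows that $W>1.015-0.004\cdot1.36^2>1$ for all $a>0$.

For part 2, the function
\[
K^{0.96}\omega=K^{-0.04}\int_0^1e^{K^2(1-v^2)/2}\,dv\int_0^\infty e^{-Kv-v^2/2}\,dv
\]
is log-convex in $K$. Its derivative at $K=0.82$ is negative, because there
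\[
\frac{d\log\omega}{d\log K}=\frac m{p_r}-\frac m{p_u}-2(1-a)\simeq-0.994 .
\]
So it decreases on $(0,0.82]$, and so does $\omega$. For the UBP, $\lambda$ increases with $K$, so $W$ decreases by eq.~\eqref{omega}. Table~\ref{tab} locates the crossing.
\end{proof}

\paragraph*{The conditional theorem.}
Up to a constant and a change of variable, the exponent in~\cite{APZ} is $F=\alpha\log q-I$. The hypothesis made there is that $F$ has exactly one critical point in $(0,1)$ whenever $F''(0)<0$. Under it, Proposition~\ref{pair} follows at once. For $\alpha<\alpha_a$ we have $F(1)<F(0)$, and $F''(0)=\alpha\mu^2-1<0$ by Lemma~\ref{stab}. If $F$ exceeded $F(0)$ somewhere, it would have both a local minimum and a local maximum in $(0,1)$. So $F\le F(0)$, and we let $\alpha\uparrow\alpha_a$. We now prove the proposition without the hypothesis.

\subsection{Large overlaps}\label{sec:large}

Suppose that Proposition~\ref{pair} fails. The difference $q-p^2e^{\lambda I}$ vanishes at $0$ and $1$, so it has a positive maximum at some $\rho\in(0,1)$. We fix this $\rho$ and derive a contradiction.

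We first note a bound for the RBP. Given one of the two Gaussians, the other is normal with variance $\sigma^2$, and its probability of lying in $[-K,K]$ is largest when its mean is zero. Since $d\log p_r/d\log K=\mu$ is decreasing, $q(\rho)\le p_r(K)\,p_r(K/\sigma)\le p^2\sigma^{-\mu}$. At our point $\rho$, therefore,
\begin{equation}\label{center}
\lambda I<\mu\log(1/\sigma)\qquad\text{(RBP)}.
\end{equation}

\begin{lemma}\label{large}
We have $\rho<4/5$. If $\lambda\le0.78$, then $\rho<5/7$.
\end{lemma}

\begin{proof}
Let $H=\log2-I$ and $x=\lambda H$, so that $p^2e^{\lambda I}=pe^{-x}$. At the maximum, $q>pe^{-x}$ and $q'=\lambda\tau pe^{-x}$. By eq.~\eqref{qprime}, $\sigma q'$ is increasing in $\rho$; in other words, $q$ is convex in the angle $\arccos\rho$. Hence
\[
p(1-e^{-x})>q(1)-q(\rho)\ge\sigma q'(\rho)\arccos\rho=\lambda pe^{-x}\sigma\tau\arccos\rho,
\]
that is,
\begin{equation}\label{chord}
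\frac{e^x-1}x>\Theta(\rho):=\frac{\sigma\tau\arccos\rho}{H}.
\end{equation}
The function $\Theta$ is increasing. Indeed, with $\rho=\cos2\delta$ and $b=\sin^2\delta$ we have $H=2\tau b-\log(1-b)$, so
\[
\frac1\Theta=\frac{\tan\delta}{2\delta}\Big(1+\frac{-\log(1-b)}{b}\cdot\frac1{2\tau}\Big),
\]
and each fraction on the right increases with $\delta$.

If $\rho\ge5/7$, then $\Theta>1.18>(e^{0.32}-1)/0.32$, so $x>0.32$. As $H<0.4102$, this forces $\lambda>0.78$.

If $\rho\ge4/5$, then $\Theta>1.3>2(e^{1/2}-1)$, so $x>1/2$. Also $H<0.3251$ and $I>0.368$. This is impossible for the UBP, where $\lambda<1.28$. For the RBP, the inequality $\sigma/\rho\ge\arccos\rho$ gives
\[
\frac{d\log H}{d\log\sigma}=\frac{\sigma^2\tau}{\rho H}\ge\Theta>1.3\qquad\text{on }[4/5,1).
\]
So $H\le0.3251(\sigma/0.6)^{1.3}<0.64\,\sigma^{1.3}$. By eq.~\eqref{center} and $\mu<1$,
\[
x<\frac{H\log(1/\sigma)}{I}<\frac{0.64}{0.368}\,\sigma^{1.3}\log\frac1\sigma\le\frac{0.64}{0.368\cdot1.3\,e}<\frac12,
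\]
again a contradiction.
\end{proof}

\subsection{Rectangle binary perceptron}

We treat $K\le0.55$ and $K\ge K^*$ here. The range between them is covered in Section~\ref{sec:u}.

\subsubsection{The range $K\le0.55$}

The ratio $\log(1/\sigma)/I$ increases with $\rho$, because the ratio $2k-1$ of the coefficients of $\rho^{2k}$ increases with $k$. Its value at $4/5$ is below $1.388$, so eq.~\eqref{center} and Lemma~\ref{large} give $\lambda/\mu<1.388$. But $\lambda/\mu=\sqrt{\lambda W}$ is decreasing for $K\le1$ by Lemma~\ref{stab}, and it exceeds $1.39$ at $K=0.55$. This is a contradiction.

\subsubsection{The range $K\ge K^*$}

Here $a>0.66$ and $p>0.584$, so $\lambda<0.78$. Lemma~\ref{large} gives $s<s_0=25/49$. Let $f_0=f(s_0)$. Bounding the convex function $f$ by its chord on $[0,s_0]$ and integrating eq.~\eqref{qprime}, we get
\[
\frac q{p^2}-1\le\frac{\mu^2s}4\Big(2+(f_0-1)\frac s{s_0}\Big),
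\qquad\text{while}\qquad
e^{\lambda I}-1\ge\frac{\mu^2s}4\,W\Big(2+\Big(\frac13+\frac\lambda2\Big)s\Big)
\]
by the power series of $e^{\lambda I}$. To reach a contradiction, we compare two affine functions of $s$ at the ends of $[0,s_0]$. At $s=0$ we use $W>1$. At $s=s_0$ it suffices to prove
\begin{equation}\label{end}
1+f_0\le V:=W(2.17+0.255\lambda),\qquad\text{where}\quad f_0=\frac{49}{20\sqrt6}\,\frac{e^{5a/12}-e^{-5a/2}}a .
\end{equation}

Both sides are convex in $a$, by eq.~\eqref{qprime} and Lemma~\ref{stab}. So eq.~\eqref{end} holds on an interval as soon as a tangent to $V$ lies above $1+f_0$ at its two ends. The following values, computed from eq.~\eqref{der}, cover $0.66\le a\le3.24$:
\[
\begin{array}{l|ccc}
a&0.66&4/3&3.24\\ \hline
1+f_0&2.704&2.281&2.191\\
\text{tangent at }K=1\quad(V\simeq2.5320,\ dV/da\simeq-0.6991)&2.770&2.299&\\
\text{tangent at }K=1.36\quad(V\simeq2.2743,\ dV/da\simeq-0.0446)&&2.297&2.212
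\end{array}
\]
For $a\ge3.24$, the classical Mills ratio bound $1-p\ge m/(1+a)$~\cite{Go} and $\lambda\log2\ge1-p$ give
\[
\frac W{f_0}\ge1.8\,p^2\,\frac{Ke^{a/12}}{1+a}.
\]
The right side is increasing, since the last fraction has logarithmic derivative $(a-2)(a-3)/(12a(a+1))$ in $a$. It exceeds $0.86$ at $K=1.8$. Thus $1+f_0\le W+W/0.86<2.17\,W$, which completes the proof of eq.~\eqref{end}.

\subsection{$u$-function binary perceptron}\label{sec:u}

A star denotes a value for the UBP at $K^*$. By Lemma~\ref{stab} and Table~\ref{tab}, $0.664<a^*<0.673$ and $\lambda^*>1.268$. The argument below uses only $K\le K^*$ and $\lambda\le\lambda^*$. It therefore covers the UBP and also the remaining range $0.55\le K\le K^*$ of the RBP. By Lemma~\ref{large}, it is enough to prove the pair inequality for every $s\le0.64$.

Put $z=s/(1-s)$ and $y=a\rho/\sigma^2$, so that $y^2=a^2z(1+z)$. Equation~\eqref{qprime} reads $f=\sigma^{-3}e^{-az}\sinh(y)/y$. Since $\sinh(y)/y\le e^{y^2/6}$,
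\[
\log f(s)\le B_a(s):=\frac32\log(1+z)-az+\frac{a^2}6z(1+z)=\sum_{k\ge1}\frac{(3-ka)^2}{6k}\,s^k .
\]
Minimizing a quadratic in $a$ gives $a\,\partial_aB_a=-az+a^2z(1+z)/3\ge-3s/4\ge-0.48$. So $K^{0.96}e^{B_a}$ is nondecreasing in $K$, while $K^{0.96}\omega$ decreases on $(0,K^*]$. It follows that
\begin{equation}\label{reduce}
\frac{f(s)}\omega\le\frac{e^{B_{a^*}(s)}}{\omega^*}=\frac{\lambda^*e^{B_{a^*}(s)}}{2^{\lambda^*}-1},
\end{equation}
where we used eq.~\eqref{omega} and $W^*=1$.

The function $B_{a^*}(s)/s$ is convex. It is below $0.91$ at $s=0$ and below $1.118$ at $s=0.64$: both values decrease in $a\le1$, so it suffices to evaluate them at $a=0.664$. Therefore, for $s\le0.64$,
\begin{equation}\label{star}
B_{a^*}(s)\le0.967s+0.248s^2\le\frac s3+\frac{s^2}7+\lambda^*\Big(\frac s2+\frac{s^2}{12}\Big)\le\log\frac\tau\rho+\lambda^*I .
\end{equation}
In the last step, $e^{s/3+s^2/7}\le\tau/\rho=\sum_ks^k/(2k+1)$ holds term by term. Indeed, the coefficients $d_k$ on the left begin with $1,\frac13,\frac{25}{126}$ and obey $kd_k=\frac13d_{k-1}+\frac27d_{k-2}$, so $d_k\le1/(2k+1)$ by induction.

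Now $q'/(p(1-p))=\rho f/\omega$. Inserting eq.~\eqref{star} into eq.~\eqref{reduce} and integrating gives
\[
\frac{q-p^2}{p(1-p)}\le\frac{e^{\lambda^*I}-1}{2^{\lambda^*}-1}\le\frac{e^{\lambda I}-1}{2^\lambda-1}.
\]
The second inequality compares two chord slopes of the concave function $w\mapsto w^{I/\log2}$. Since $p(1-p)=p^2(2^\lambda-1)$, we obtain $q\le p^2e^{\lambda I}$. This completes the proof of Proposition~\ref{pair}.\hfill$\square$

\section{Conclusion}

For Gaussian patterns, the annealed capacity of the RBP, and of the UBP with $K\le K^*$, follows from Chernoff's bound and the pair inequality. Some arithmetic seems hard to avoid: the pair inequality requires $W\ge1$, and for the rectangle at $K=1.36$ this holds with a margin of only $1.5\%$. Convexity confines the arithmetic to a few points. For the UBP just above $K^*$ we have $W<1$, so the pair inequality fails and the method does not determine the capacity.

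\section*{Appendix: the numerical hypothesis above capacity}

This appendix is not used in the proof. Hypothesis~3 of~\cite{APZ} is stated for every $\alpha$ with $F''(0)<0$, that is, for $\alpha<1/\mu^2$. We show that it fails for the RBP at $K=1$, where $\mu^2\simeq0.5025$.

By eq.~\eqref{qprime},
\[
F'(\rho)=\tau\,\big(\alpha\mu^2Q(\rho)-1\big),\qquad Q=\frac{\rho f}{\tau}\cdot\frac{p^2}q .
\]
At $K=1$ we have $f=1+\frac23s+O(s^2)$. Hence $Q=1+(\frac13-\frac{\mu^2}2)s+O(s^2)$, which exceeds $1$ for small $\rho>0$. At $\rho=4/5$ we have $\rho f/\tau<1.17$, while the nonnegative coefficients of $f$ give $q/p^2\ge1+\mu^2(s/2+s^2/6)>1.19$. So $Q(4/5)<1$. Finally, $Q\to\infty$ as $\rho\to1$.

For $\alpha$ slightly below $1/\mu^2\simeq1.990$, the derivative $F'$ therefore takes the signs $-,+,-,+$ in this order, and $F$ has at least three critical points in $(0,1)$. These densities exceed $\alpha_a\simeq1.816$, so the example does not concern the range in which~\cite{APZ} applies the hypothesis.

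\end{document}
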